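# The size of branch-and-bound trees for random box-constrained quadratic programs with fixed charge variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze branch-and-bound on box-constrained quadratic programs with fixed charges and bounded data, where the off-diagonal coefficients are independent, identically distributed and centered, as in the usual dense test problems. All statements hold with probability tending to one as the number $n$ of variables grows. Suppose that the nodes are convex regions and that each relaxation has polynomially many semidefinite constraints of order at most $r$. Suppose also that the relaxations come from a family of size at most $\exp(n^2/(C\log^2 n))$, fixed before the matrix is drawn. Then the best such method needs $(n/r)^{n/4}$ leaves, up to a factor $(\log n)^{O(n)}$, to reach a fixed relative accuracy. For linear and second-order cone relaxations this is $n^{n/4+o(n)}$. In contrast, branching on the first order optimality conditions, with a second order test and no cuts, solves the problem exactly with at most $\rho^n$ linear programs, for a constant $\rho<2$. Cuts that account for all integrality constraints and for the complementarity constraints of $k$ variables leave a root bound of order $\sqrt{n/k}$ times the optimum. Under the usual branching rules, the tree remains exponential for $k$ up to a small multiple of $n$.

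**Keywords** Branch-and-cut · Quadratic programming · Global optimization · Extended formulations · Average-case analysis

## 1 Introduction

This paper concerns the number of nodes that branch-and-bound needs on the fixed cost quadratic program

$$\begin{aligned}\max\quad&\tfrac12x^TQx+c^Tx-f^T\delta\\ \text{subject to}\quad&0\le x\le\delta,\quad x\in\mathbb R^n,\ \delta\in\{0,1\}^n,\end{aligned}\tag{FCQP}$$

where $Q$ is a dense random symmetric matrix. The choice $f=0$ gives the ordinary box-constrained quadratic program (QP), and all our results apply to it.

Two approaches to such problems compete. The first replaces $xx^T$ by a matrix variable, relaxes the resulting set and subdivides the box. Its relaxations include the McCormick inequalities [16], the reformulation-linearization technique [21] and inequalities from the Boolean quadric polytope [4]. Their constraints can be written down without knowing $Q$.

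The second approach goes back to Giannessi and Tomasin [12]. It imposes the first order optimality conditions, under which the objective becomes linear, and branches on complementarity. Vandenbussche and Nemhauser [24,25] developed it for the box. Lin and Vandenbussche [15] extended it to FCQP and described the facets that arise from one row of the optimality system. Of their 39 random instances, their branch-and-cut code solved 35, the same code without cuts solved 18, and the general solver BARON solved 16. They closed by asking for cuts that combine integrality with complementarity.

Two questions underlie this line of work. Could a sufficiently good relaxation of the first kind make optimality conditions unnecessary? How far can further polyhedral study take the second approach? We answer both asymptotically, for bounded data with independent, identically distributed, centered off-diagonal entries. With high probability the following hold.

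- Consider relaxations with polynomially many semidefinite blocks of order at most $r$, taken from a family of size at most $\exp(n^2/(C\log^2n))$ that is fixed in advance. With any subdivision into convex regions, bounding the optimum within a constant factor takes at least $(n/(Cr\log^7n))^{n/4}$ leaves. A uniform grid matches this up to the logarithmic factor.
- Suppose that all variables are known to be binary and that branching fixes variables. For $r=o(n/\log^3n)$ and families of size at most $\exp(n^{3/2}/C)$, such relaxations still need $2^{n-o(n)}$ leaves.
- Branching on the reformulation of Ref. [15], with a second order test, solves FCQP with at most $\rho^n$ nodes for some $\rho<2$.
- Add every cut implied by the linear relaxation, all integrality constraints, and the complementarity constraints of any $k$ variables. The root bound is then $\Theta(\sqrt{n/k})$ times the optimum. For a small constant $\varepsilon$ and $k\le\varepsilon n$, the usual branching rules need $2^{\varepsilon n}$ leaves.

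None of these results uses a complexity assumption.

The closest earlier results concern a single relaxation. Fawzi [11] proved lower bounds for polyhedral extended formulations that approximate the positive semidefinite matrices of unit trace in Gaussian width. Song and Parrilo [22] extended them to $N$ semidefinite blocks of order $r$, showing that a constant factor requires $\log N=\Omega(\min\{n^{1/3},\sqrt{n/r}\})$. Our Lemma 7 uses their main idea, that a bounded function of small mean has little weight on quadratic polynomials. To pass from one relaxation to a tree, we need such an estimate over an arbitrary convex region, for non-Gaussian data, and with failure probability $\exp(-n^{2-o(1)})$.

Lower bounds on branch-and-bound trees are classical in integer programming, see for instance [7,8]. In continuous optimization, the clustering of boxes near an optimum was studied by Du and Kearfott [9]. We know of no earlier superexponential bound for box-constrained QPs at fixed relative accuracy. Our bound does not apply to relaxations with a semidefinite block of order $n$ [6], or to spectral relaxations built from $Q$ [18]. It shows that, among relaxations with polynomially many blocks, either a nearly full block or a heavy dependence on $Q$ is needed to avoid $n^{\Omega(n)}$ leaves.

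Burer and Chen [5] and Yıldırım [28] showed that relaxed optimality conditions do not improve certain standard root bounds. For convex problems with indicators, Xu et al. [27] showed that optimality conditions reduce the tree on structured classes. For the related Sherrington–Kirkpatrick model, the expected number of local optima is known [2], and a combinatorial branch-and-bound method is known to beat $2^n$ [17]. The point of our upper bound is that linear programs with $O(n)$ rows achieve a base below 2, while the much larger relaxations described above cannot.

Section 2 recalls the reformulation and defines the random instances. Section 3 states the results, and Sect. 4 collects probabilistic tools. Sections 5–8 contain the proofs.

## 2 Reformulation and random instances

Let $e$ be the all-ones vector, and write $a^+=\max(0,a)$ and $a^-=\max(0,-a)$. The reformulation of Ref. [15], including the inequalities used there to initialize it, is

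$$\max\quad\tfrac12c^Tx+\tfrac12e^Ty^1-f^T\delta\tag{1}$$

subject to $\delta\in\{0,1\}^n$ and, for all $i$,

$$y^1+y^0-z=Qx+c,\qquad0\le x\le\delta\le e,\qquad y^0,y^1,z\ge0,\tag{2}$$

$$y_i^1\le\bar y_i^1x_i,\qquad y_i^0\le\bar y_i^0(1-x_i),\qquad z_i\le\bar z_i(1-x_i),\tag{3}$$

$$y_i^1(1-x_i)=y_i^0x_i=z_ix_i=y_i^0z_i=0.\tag{4}$$

Here

$$\bar y_i^0=\Big(c_i+\sum_{j\ne i}q_{ij}^+\Big)^+,\quad\bar y_i^1=\Big(c_i+q_{ii}+\sum_{j\ne i}q_{ij}^+\Big)^+,\quad\bar z_i=\Big(-c_i+\sum_{j\ne i}q_{ij}^-\Big)^+.$$

Every optimal solution of FCQP extends to a solution of (2)–(4). If (2) holds and the first three products in (4) vanish for all $i$, then (1) equals the objective of FCQP. We denote the optimal value by $\mathrm{OPT}$ and the polytope defined by (2) and (3) by $P_0$.

**Assumption 1** *The entries $q_{ij}=q_{ji}$, $i<j$, are independent and identically distributed, with mean $0$, variance $1$ and $|q_{ij}|\le b$ for a constant $b$. The remaining data are deterministic and satisfy $|q_{ii}|,|c_i|\le b$ and $0\le f_i\le b$.*

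Independent random choices of the remaining data are covered by conditioning. After scaling, this includes uniform integers in $[-50,50]$ at any fixed density, as used in Ref. [15].

We write $g$ for the vector $(q_{ij})_{i<j}$ and $Q_0$ for $Q$ with its diagonal removed. Unmarked norms are Euclidean or spectral, and logarithms are natural. The letter $C$ denotes a large constant that may change between occurrences. Unless stated otherwise, constants depend only on $b$. "With high probability" means with probability tending to one, and $n$ is always assumed large.

## 3 Tree sizes

### 3.1 Relaxations fixed in advance

A set has an *$(N,r)$-lift* if it equals $\pi(L\cap K)$, where $\pi$ is an affine map, $L$ is an affine subspace, and $K$ is a product of at most $N$ cones of positive semidefinite matrices of order at most $r$. Linear extended formulations have $r=1$. Second-order cone formulations can be written with $r=2$.

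An *$(N,r)$-relaxation* is a set $R$ of triples $(x,\delta,X)$, with $X$ symmetric, that has such a lift. Its bound is

$$\operatorname{val}(R)=\sup\left\{\tfrac12\langle Q,X\rangle+c^Tx-f^T\delta:(x,\delta,X)\in R\right\}.$$

We say that $R$ *covers* $B\subseteq[0,1]^n$ if for every $x\in B$ there is a binary $\delta\ge x$ with $(x,\delta,xx^T)\in R$.

Given a family $\mathcal R$ of relaxations, a *certificate of the bound $U$* is a collection of convex sets, called leaves, with two properties. Their union is $[0,1]^n$, and each is covered by some $R\in\mathcal R$ with $\operatorname{val}(R)\le U$. A finished spatial branch-and-bound tree gives a certificate if we intersect its leaves with $\delta=e$. A region discarded by objective-based range reduction counts as a leaf. The leaves, and the member of $\mathcal R$ used on each, may depend on $Q$ in any way.

**Theorem 1** *Let $1\le r\le n$, $U\ge n^{3/2}$ and $\Lambda=\log(nN)$. Let $\mathcal R$ be a family of at most $\exp(n^2/(C\log^2n))$ $(N,r)$-relaxations that does not depend on $g$. Under Assumption 1, with high probability, every certificate of the bound $U$ has at least*

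$$\left(\frac{n^2}{CU\sqrt r\,\Lambda^{3/2}\log^2n}\right)^{n/2}$$

*leaves.*

Lemma 6 below shows that $\mathrm{OPT}=\Theta(n^{3/2})$. For polynomial $N$, a bound within a constant factor of $\mathrm{OPT}$ therefore needs $(n/(Cr\log^7n))^{n/4}$ leaves, where $C$ also depends on that factor and on the polynomial. Apart from the logarithm, this is best possible.

**Theorem 2** *Fix $0<\varepsilon\le1$ and let $1\le r\le n$. There are at most $(Cn/(\varepsilon^2r))^{n/4}$ boxes, each with an $(O(n^2),r)$-relaxation and all chosen without reference to the data, that under Assumption 1 form a certificate of the bound $(1+\varepsilon)\mathrm{OPT}$ with high probability.*

*Example 1* Consider all boxes whose endpoints have at most $\sqrt n$ binary digits. To each, attach the McCormick and triangle inequalities, a fixed level of the reformulation-linearization hierarchy, and semidefiniteness of all principal submatrices of a fixed order. This family has $\exp(O(n^{3/2}))$ members. Whatever the branching rule, $n^{n/4-o(n)}$ leaves are needed to come within a constant factor of the optimum. The same holds if each node also receives cuts computed from $Q$, provided that they can be specified by $n^2/(C\log^2n)$ bits in total and are polynomial in number.

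If $q_{ii}\ge0$, then $x_i$ may be taken binary [19]. When a positive fraction of the diagonal is negative, Theorem 1 applies to the face on which the binary variables vanish, and it still gives $n^{\Omega(n)}$ leaves in Example 1. For the opposite case, define a *binary certificate* as above, except that the leaves are vertex sets of faces of the cube and their union is $\{0,1\}^n$.

**Theorem 3** *Let $r$, $U$ and $\Lambda$ be as in Theorem 1. Let $\mathcal R$ be a family of at most $\exp(n^{3/2}/C)$ $(N,r)$-relaxations that does not depend on $g$. Under Assumption 1, with high probability, every binary certificate of the bound $U$ has at least $2^{n-m}$ leaves, where $m=C(U\sqrt r\,\Lambda^{3/2})^{1/2}$.*

For $U=O(n^{3/2})$, polynomial $N$ and $r=o(n/\log^3n)$, we have $m=o(n)$.

### 3.2 Optimality conditions

Consider the following algorithm. Start from $P_0$ and branch on $i=1,\dots,n$, in this order, using

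$$(x_i=\delta_i=y_i^1=0)\ \vee\ (x_i=\delta_i=1,\ y_i^0=z_i=0)\ \vee\ (\delta_i=1,\ y_i^0=y_i^1=z_i=0).\tag{5}$$

At a node, let $S$ be the set of indices assigned to the third term. Discard the node if its linear program is infeasible, or if $S\ne\emptyset$ and $Q_{SS}$ is not negative definite. Return the best solution found at depth $n$. When all $q_{ii}\ge0$, the third term is always discarded and the branching is binary, so the next result is directly comparable with Theorem 3.

**Theorem 4** *Under Assumption 1, this algorithm solves FCQP. There is a constant $\rho<2$ such that, with high probability, it creates at most $\rho^n$ nodes.*

We now add cuts. For a face $P$ of $P_0$, define

$$P^{(k)}=\bigcap_{|I|\le k}\operatorname{conv}\big\{(x,\delta,y^0,y^1,z)\in P:\ \delta\in\{0,1\}^n,\ \text{(4) holds for all }i\in I\big\}.$$

The one-row facets of Ref. [15] are valid for $P^{(1)}$, and so are all mixed-integer cuts for $P$. Every cut derived from $k$ rows, their complementarity constraints and the integrality of $\delta$ is valid for $P^{(k)}$. This includes cuts that are valid only at the node $P$.

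To describe the branching rules, let

$$E_i^0=\{x_i=0,\ \delta_i=0,\ y_i^0=0,\ y_i^1=0\},\qquad E_i^1=\{x_i=1,\ \delta_i=1,\ y_i^0=0,\ z_i=0\}.$$

A disjunction on index $i$ is *admissible* if each term is a subset of $E_i^0\cup E_i^1$, some term is contained in $E_i^0$, and some term is contained in $E_i^1$. The disjunction (5) is admissible, as are the integrality and complementarity dichotomies of Ref. [15].

**Theorem 5** *Under Assumption 1, the following hold.*

(a) *With high probability, for all $1\le k\le n$, the maximum of (1) over $P_0^{(k)}$ lies between $n^2/(C\sqrt k)$ and $Cn^2/\sqrt k$.*

(b) *For every $A\ge1$ there is $\varepsilon>0$ such that the following holds with high probability for all $k\le\varepsilon n$. If a tree of admissible disjunctions has root $P_0$, and (1) is at most $A\cdot\mathrm{OPT}$ on $P^{(k)}$ for every leaf $P$, then the tree has at least $2^{\varepsilon n}$ leaves.*

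## 4 Basic results

We use three known inequalities.

*Talagrand's inequality* [14, Chap. 4]. Let $F$ be a convex $\ell$-Lipschitz function of independent variables in $[-b,b]$, with median $M$. Then

$$\Pr(|F-M|\ge t)\le4\exp\big(-t^2/(16b^2\ell^2)\big).\tag{6}$$

With other constants, the mean may replace the median.

*The matrix Hoeffding inequality* [23, Theorem 1.3]. Let $A_i$ be symmetric matrices of order at most $r$ with $\|\sum_iA_i^2\|\le s^2$, and let $g_i\in[-b,b]$ be independent and centered. Then

$$\Pr\Big(\lambda_{\min}\Big(\sum_ig_iA_i\Big)\le-t\Big)\le r\exp\big(-t^2/(8b^2s^2)\big).\tag{7}$$

*The Hanson–Wright inequality.* Call a random vector $\xi$ *concentrated* if $\mathbb E\xi=0$ and

$$\Pr(|F(\xi)-\mathbb EF(\xi)|\ge t)\le2e^{-t^2/K_0^2}$$

for every convex 1-Lipschitz $F$. For a suitable absolute constant $K_0$, this includes vectors of independent signs. It also includes Gaussian vectors with identity covariance that are conditioned on a convex set and then centered [14]. By Adamczak [1], a concentrated vector satisfies

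$$\|\xi^TA\xi-\mathbb E\,\xi^TA\xi\|_{L^p}\le\kappa p\|A\|_F\qquad(p\ge2)\tag{8}$$

for every matrix $A$, with an absolute constant $\kappa$.

We also record that, for every vector $a$,

$$\mathbb E\langle a,g\rangle^+=\mathbb E\langle a,g\rangle^-\ge\|a\|/C.\tag{9}$$

Indeed, $\langle a,g\rangle$ has mean zero, second moment $\|a\|^2$ and fourth moment at most $C\|a\|^4$, so Hölder's inequality applies.

**Lemma 6** *With high probability,*

- $\|Q\|,\|Q_0\|\le C\sqrt n$,
- $\bar y_i^1,\bar z_i\ge n/C$ *for all $i$, and*
- $n^{3/2}/C\le\mathrm{OPT}\le Cn^{3/2}$.

*Proof* The norm bound is standard [26, Sect. 4.4], and it gives the upper bound on $\mathrm{OPT}$. The second item follows from (9) and Hoeffding's inequality.

For the lower bound on $\mathrm{OPT}$, take $\delta=e$ and $x_i=1$ for $i\le n/2$. For $j>n/2$, set $x_j=1$ if $\sum_{i\le n/2}q_{ij}>0$, and $x_j=0$ otherwise. By (9), the terms joining the two halves have total mean at least $n^{3/2}/C$, and their variance is $O(n^2)$. The other off-diagonal entries are independent of $x$, so their contribution has mean zero and variance $O(n^2)$. The remaining terms are $O(n)$. Now apply Chebyshev's inequality. □

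## 5 Lower bounds for relaxations fixed in advance

### 5.1 One relaxation

We first show that a set with a small lift extends far in almost every direction. The estimate (10) follows the idea of Refs. [11,22]. We use it to construct a feasible point as a signed mixture of true solutions, a device familiar from pseudo-calibration [3].

**Lemma 7** *Let $\eta$ be a centered random vector in $\mathbb R^D$ with $\|\langle a,\eta\rangle\|_{L^p}\le\kappa p\|a\|$ for all $a$ and all $p\ge2$, and suppose that $\nu:=\mathbb E\|\eta\|^2\ge C$. Let $W\subseteq\mathbb R^D$ have an $(N,r)$-lift and contain $\eta$ almost surely. If $g\in\mathbb R^D$ has entries as in Assumption 1, then with probability at least $1-4e^{-\nu/C}$,*

$$\sup_{u\in W}\langle g,u\rangle\ge\frac{\nu}{C\sqrt r\,\log^{3/2}(2NrD)}.$$

*Proof* Write $W=\pi(L\cap K)$. Choose $Y=(Y_1,\dots,Y_N)\in L\cap K$ with $\pi(Y)=\eta$ as a semialgebraic, hence measurable, function of $\eta$. Put $\theta=(C_0NrD)^{-4}$ and $T=Nr/\theta$, where $C_0$ is a large constant.

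*Step 1: normalization.* Take an event $\Omega_1$ of probability at least $1-\theta$ on which $Y$ is bounded. Let $\bar Y=\mathbb E[Y\mid\Omega_1]$, which lies in $L\cap K$. Using pseudoinverses, define

$$H_l=\bar Y_l^{-1/2}Y_l\bar Y_l^{-1/2}.$$

Almost surely on $\Omega_1$, the matrix $Y_l$ vanishes on the kernel of $\bar Y_l$, and so $Y_l=\bar Y_l^{1/2}H_l\bar Y_l^{1/2}$. Moreover, $\mathbb E[H_l1_{\Omega_1}]\preceq I$.

Let $\Omega$ be the part of $\Omega_1$ on which $\operatorname{tr}H_l\le T$ for all $l$. Markov's inequality gives $\Pr(\Omega)\ge1-2\theta$. Since $\eta$ is centered, the Cauchy–Schwarz inequality shows that both $\mu=\mathbb E[\eta\mid\Omega]$ and $\pi(\bar Y)=\mathbb E[\eta\mid\Omega_1]$ have norm at most $C\sqrt\theta$. Set

$$\zeta=(\eta-\mu)1_\Omega,\qquad\Gamma=\mathbb E\zeta\zeta^T=\mathbb E\eta\zeta^T.$$

Then $\mathbb E\zeta=0$ and $0\preceq\Gamma\preceq\mathbb E\eta\eta^T\preceq CI$. The bound on fourth moments gives

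$$\nu\ge\operatorname{tr}\Gamma\ge\nu-CD\sqrt\theta\ge\nu/2.$$

In particular, $\|\Gamma\|_F^2\le C\nu$.

*Step 2: a feasible point.* Let $A_{li}=\mathbb E[\zeta_iH_l]$. For unit vectors $v$ and $v'$, the variable $\phi=v'^TH_lv\,1_\Omega$ satisfies $\mathbb E|\phi|\le1$ and $|\phi|\le T$. For a unit vector $a$, Hölder's inequality with $p=\log T$ gives

$$\big|\mathbb E[\langle a,\zeta\rangle\phi]\big|\le CpT^{1/p}\le C\log T.\tag{10}$$

Thus $\sum_i(v'^TA_{li}v)^2\le C\log^2T$. Summing over $v'$ in an orthonormal basis yields

$$\Big\|\sum_iA_{li}^2\Big\|\le s^2,\qquad s:=C\sqrt r\log T.$$

Put $\tau=1/(bs\sqrt{8\log T})$. For $C_0$ large, $\|\pi(\bar Y)\|\le\tau$. For fixed $g$, define

$$Y(g)=\bar Y+\tau\,\mathbb E[\langle g,\zeta\rangle Y].$$

Since $\mathbb E\zeta=0$, this is an affine combination of points of $L$. Its $l$th block is

$$\bar Y_l^{1/2}\Big(I+\tau\sum_ig_iA_{li}\Big)\bar Y_l^{1/2}.$$

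By (7), all these blocks are positive semidefinite except with probability at most $Nr/T=\theta$ over $g$. When they are,

$$u(g):=\pi(Y(g))=\pi(\bar Y)+\tau\Gamma g\in W.$$

*Step 3: concentration.* The variable $g^T\Gamma g$ has mean at least $\nu/2$ and variance at most $C\|\Gamma\|_F^2\le C\nu$. Also $\mathbb E\|\Gamma g\|^2\le C\nu$ and $\mathbb E\langle g,\pi(\bar Y)\rangle^2\le\tau^2$. Hence, with probability greater than $1/2$,

$$u(g)\in W,\qquad\|u(g)\|\le\ell:=C\tau\sqrt\nu,\qquad\langle g,u(g)\rangle\ge\tau\nu/4.$$

The function $F(g)=\sup\{\langle g,u\rangle:u\in W,\ \|u\|\le\ell\}$ is convex and $\ell$-Lipschitz, and its median is at least $\tau\nu/4$. By (6), it is at least $\tau\nu/8$ with probability at least $1-4e^{-\nu/C}$. □

We now apply the lemma to FCQP.

**Proposition 8** *Let $R$ be a fixed $(N,r)$-relaxation, with $r\le n$, that covers $B$. Suppose that $a+t\xi\in B$ almost surely, where $t>0$, $\xi$ is concentrated, and $\mathbb E\|\xi\|^2\ge m\ge n^{3/4}$. Then, with probability at least $1-4e^{-m^2/C}$,*

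$$\operatorname{val}(R)\ge\frac{t^2m^2}{C\sqrt r\,\Lambda^{3/2}}-3n(\|Q_0\|+b).$$

*Proof* Add the inequalities $0\le x\le\delta\le e$ and $0\le X_{ii}\le1$ to $R$. The new set still covers $B$ and has an $(N+5n,r)$-lift, and its bound is no larger.

Let $\eta_{ij}=\xi_i\xi_j-\mathbb E\xi_i\xi_j$ for $i<j$. The moment condition of Lemma 7 follows from (8). The covariance matrix of $\xi$ has bounded norm and its coordinates have bounded fourth moments. Therefore

$$2\,\mathbb E\|\eta\|^2=\mathbb E\|\xi\|^4-\sum_i\mathbb E\xi_i^4-\sum_{i\ne j}(\mathbb E\xi_i\xi_j)^2\ge m^2-Cn\ge m^2/2.$$

Let $V=t^2\mathbb E\xi\xi^T$, and let $W$ be the image of $R$ under the affine map

$$u_{ij}=t^{-2}\big(X-ax^T-xa^T+aa^T-V\big)_{ij},\qquad i<j.$$

Then $\eta\in W$ almost surely. At every point of $R$,

$$\sum_{i<j}q_{ij}X_{ij}=t^2\langle g,u\rangle+a^TQ_0x-\tfrac12a^TQ_0a+\tfrac12\langle Q_0,V\rangle.$$

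We have $a,x\in[0,1]^n$, $V\succeq0$ and $\operatorname{tr}V\le n$. Hence each of the last three terms is at least $-n\|Q_0\|$. The diagonal, linear and fixed cost terms of the objective total at least $-3bn$. Lemma 7 completes the proof. □

### 5.2 Convex regions

A convex set of large volume need not contain a large box. It does, however, support a concentrated vector at a large scale. We find one by a Gaussian reweighting, as in stochastic localization [10].

**Lemma 9** *Let $n^{-1/4}\le w\le1$, and let $B\subseteq[0,1]^n$ be convex with volume greater than $(9w)^n$. Then there are $t\ge w$, a point $a$ and a concentrated vector $\xi$ such that $a+t\xi\in B$ almost surely and $\mathbb E\|\xi\|^2\ge n/\log n$.*

*Proof* Let $x$ be uniform on $B$ and let $G$ be an independent standard Gaussian vector. Put

$$y_s=\sqrt s\,x+G,\qquad M(s)=\mathbb E\big\|x-\mathbb E[x\mid y_s]\big\|^2.$$

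By Guo et al. [13], the mutual information between $x$ and $y_s$ equals $\frac12\int_0^sM(s')\,ds'$. It also equals the differential entropy of $y_s$ minus $\frac n2\log(2\pi\mathrm e)$, and the entropy of $y_s$ is at least that of $\sqrt s\,x$. Taking $s=w^{-2}$, we obtain

$$\log\operatorname{vol}(B)\le n\log w+\frac n2\log(2\pi\mathrm e)+\frac12\int_0^{w^{-2}}M(s)\,ds.$$

Suppose that $M(s)\le n/(s\log n)$ throughout $[1,w^{-2}]$. Since $M\le n$ everywhere, the last term is then at most

$$\frac n2+\frac{n\log(1/w)}{\log n}\le\frac{3n}4.$$

As $\mathrm e^{3/4}\sqrt{2\pi\mathrm e}<9$, this contradicts the assumption on the volume.

Hence there are $s\in[1,w^{-2}]$ and a value $y$ such that the covariance of $x$, given $y_s=y$, has trace greater than $n/(s\log n)$. Under this conditional law, $\sqrt s\,x$ is a Gaussian vector with mean $y$ and identity covariance, conditioned on the convex set $\sqrt sB$. Let $a$ be the conditional mean of $x$, and take $t=s^{-1/2}$ and $\xi=(x-a)/t$. □

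*Proof of Theorem 1* Define $w>0$ by

$$w^2=C_1U\sqrt r\,\Lambda^{3/2}(\log^2n)/n^2,$$

where $C_1$ is a large constant. Then $w\ge n^{-1/4}$. We show that at least $(9w)^{-n}$ leaves are needed, so we may assume $9w<1$.

Call $R\in\mathcal R$ *wide* if it covers a convex set of volume greater than $(9w)^n$. For each wide $R$, fix one such set and a vector given by Lemma 9. These choices do not involve $g$. Apply Proposition 8 with $m=n/\log n$, and take a union bound over $\mathcal R$. Together with Lemma 6, this shows that with high probability every wide $R$ satisfies

$$\operatorname{val}(R)\ge C_1U/C-Cn^{3/2}>U.$$

No certificate can then use a wide relaxation. Its leaves therefore have volume at most $(9w)^n$, and their union has volume one. □

*Proof of Theorem 3* Let $m=\lceil C_1(U\sqrt r\,\Lambda^{3/2})^{1/2}\rceil$, which is at least $n^{3/4}$. We may assume $m\le n$. Call $R\in\mathcal R$ wide if it covers the vertices of an $m$-dimensional face, and fix one such face for each wide $R$.

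Let $a$ be the center of that face and let $t=1/2$. Let $\xi$ have independent signs in the $m$ free coordinates and zeros elsewhere. For large $C_1$, Proposition 8 and a union bound again give $\operatorname{val}(R)>U$ for all wide $R$, with high probability. Hence every leaf contains fewer than $2^m$ vertices. □

## 6 A matching subdivision

*Proof of Theorem 2* Divide the cube into boxes of side $w$, where $1/w$ is an integer. Split the indices into $O(n/r)$ groups of size at most $\ell=\max(1,\lfloor r/2\rfloor)$. For the box with center $a$, write

$$Z=X-ax^T-xa^T+aa^T.$$

Its relaxation requires that $x$ lie in the box and that $x\le\delta\le e$. If $r=1$, it also requires $|Z_{ij}|\le w^2/4$ for all $i,j$. If $r\ge2$, it requires $Z_{ii}\le w^2/4$, and that $Z$ be positive semidefinite on the union of any two groups. These constraints hold when $X=xx^T$, and they have an $(O(n^2),r)$-lift.

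The relaxed objective equals

$$\Big(\tfrac12x^TQx+c^Tx-f^T\delta\Big)-\tfrac12(x-a)^TQ(x-a)+\tfrac12\langle Q,Z\rangle.\tag{11}$$

The first term is at most $\mathrm{OPT}+bn$, and the second is at most $\|Q\|nw^2/8$. For any groups $I$ and $J$, the nuclear norm of $Z_{IJ}$ is at most $\ell w^2/4$. Thus

$$\langle Q,Z\rangle\le\frac{\ell w^2}4\sum_{I,J}\|Q_{IJ}\|.$$

Each summand has mean at most $C\sqrt r$ [26, Sect. 4.4]. The sum is a convex $(Cn/r)$-Lipschitz function of $g$. By (6), it is at most $C(n/r)^2\sqrt r$ with high probability.

Consequently, every box has bound at most $\mathrm{OPT}+bn+Cn^2w^2/\sqrt r$. By Lemma 6, it suffices to take $1/w=\lceil C\varepsilon^{-1/2}(n/r)^{1/4}\rceil$. □

The restriction on $|\mathcal R|$ in Theorem 1 is needed. Take a box relaxation with $Z_{ii}\le w^2/4$ and the single valid inequality $\langle Q,Z\rangle\le\|Q\|\operatorname{tr}Z$. By (11), a constant $w$ then gives any fixed relative accuracy. If the entries of $Q$ take finitely many values, there are only $\exp(O(n^2))$ such relaxations. Hence the permitted value of $\log|\mathcal R|$ is optimal up to the factor $\log^2n$.

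## 7 Branching on the optimality conditions

*Proof of Theorem 4* Choose an optimal solution with $\delta_i=0$ whenever $x_i=0$, and with as few fractional coordinates as possible. Let $S$ be the set of its fractional coordinates. Then $(Qx+c)_S=0$ and $Q_{SS}\preceq0$. If $Q_{SS}$ were singular, we could move along its kernel, without loss, until one more coordinate reached a bound. Hence $Q_{SS}\prec0$, and this solution survives to depth $n$. At that depth, (1) agrees with the objective of FCQP. The algorithm is therefore correct.

We next bound $|S|$ at a surviving node. Since $Q_{SS}\prec0$, Lemma 6 gives

$$\|Q_{SS}\|_F^2\le\|Q\|\,|\operatorname{tr}Q_{SS}|\le C\sqrt n\,|S|.$$

For fixed $S$, Hoeffding's inequality gives $\|Q_{SS}\|_F^2\ge|S|(|S|-1)/2$, except with probability $e^{-|S|^2/C}$. With high probability, this holds for all $S$ with $|S|\ge\sqrt n$. Hence surviving nodes have $|S|\le C\sqrt n$, and only $2^{o(n)}$ sets $S$ occur.

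Let $T$ be the set of indices assigned to the second term of (5). A node is determined by its depth, $S$ and $T$. For any constant $\alpha>0$, at most $2^{(1-\alpha)n+o(n)}$ surviving nodes have depth at most $(1-\alpha)n$.

For the deeper nodes, let $1_T$ be the incidence vector of $T$ and define

$$\Phi_T(g)=\Big(\sum_{i\in T}\big((Q_01_T)_i^-\big)^2\Big)^{1/2}.$$

A feasible point of such a node satisfies $(Qx+c)_i=y_i^1\ge0$ for $i\in T$. It differs from $1_T$ in at most $2\alpha n$ coordinates. Therefore

$$\Phi_T(g)\le\|Qx+c-Q_01_T\|\le C\sqrt\alpha\,n.\tag{12}$$

Now fix $T$ with $|T|\ge n/3$. By (9) and the Cauchy–Schwarz inequality, $\mathbb E\Phi_T\ge2\beta n$ for a constant $\beta>0$. The function $\Phi_T$ is convex and $\sqrt{2n}$-Lipschitz, so (6) gives $\Pr(\Phi_T\le\beta n)\le Ce^{-n/C}$.

Choose $\alpha$ so that the right-hand side of (12) is at most $\beta n$. There are at most $2^{0.92n}$ sets with $|T|<n/3$. By Markov's inequality, with high probability at most $2^{n-n/C}$ sets $T$ satisfy (12). Since each surviving node has at most three children, the theorem follows. □

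## 8 The strength of cuts

The lower bounds in Theorem 5 rest on one observation. While most variables are free, we can use them to prescribe a small fraction of the gradient and keep the rest of it bounded. We begin with a net argument for nearly sparse vectors, of the kind used in Ref. [20].

**Lemma 10** *There is a constant $\beta>0$ with the following property. For every $\gamma>0$ there is $\alpha>0$ such that, with high probability, every unit vector $\lambda$ with $\|\lambda\|_1\le\alpha\sqrt n$ satisfies*

$$\|Q\lambda\|_1\ge\beta n,\qquad|e^TQ\lambda|\le\gamma n.$$

*Proof* The diagonal changes both quantities by at most $b\sqrt n$, so we work with $Q_0$. Fix $\lambda'$ with $1/2\le\|\lambda'\|\le1$. By (9), $\mathbb E\|Q_0\lambda'\|_1\ge4\beta n$ for a constant $\beta>0$, while $\mathbb Ee^TQ_0\lambda'=0$. Both $\|Q_0\lambda'\|_1$ and $e^TQ_0\lambda'$ are convex and $\sqrt{2n}$-Lipschitz in $g$. By (6),

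$$\|Q_0\lambda'\|_1\ge3\beta n,\qquad|e^TQ_0\lambda'|\le\gamma n/2,\tag{13}$$

except with probability $Ce^{-n/C}$, where $C$ now depends on $\gamma$.

Each $\lambda$ in the statement is within distance $\sqrt\alpha$ of its restriction to its $\lceil\alpha n\rceil$ largest coordinates in absolute value. Hence, for small $\alpha$, all such $\lambda$ lie within $2\sqrt\alpha$ of a set of $\exp(O(\alpha\log(1/\alpha))n)$ vectors $\lambda'$ as above. For small $\alpha$, (13) holds on this entire set with high probability. Passing from $\lambda'$ to $\lambda$ changes either quantity by at most $2\sqrt{\alpha n}\,\|Q_0\|=O(\sqrt\alpha\,n)$. □

**Lemma 11** *There are constants $\gamma,\varepsilon_1,C_1>0$ such that the following holds with high probability. Let $T$ be a set of at most $\varepsilon_1n$ indices, and let $\phi=\tau Qe+\psi$, where $0\le\tau\le1$ and $\|\psi\|\le\gamma n$. Then there is a vector $u$ with*

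$$u_T=0,\qquad\|u\|_\infty\le\tfrac1{16},\qquad(\phi+Qu)_T=0,\qquad\|\phi+Qu\|_\infty\le C_1\sqrt n.$$

*Proof* Apply Lemma 10 with $\gamma=\beta/64$, and let $F$ be the complement of $T$. If no such $u$ exists, then separation of two compact convex sets gives a unit vector $\lambda$ with

$$\lambda^T\phi-\tfrac1{16}\|(Q\lambda)_F\|_1>C_1\sqrt n\,\|\lambda_F\|_1.\tag{14}$$

Since $\|\phi\|\le Cn$, this implies $\|\lambda_F\|_1\le C\sqrt n/C_1$. Also $\|\lambda_T\|_1\le\sqrt{\varepsilon_1n}$. For $C_1$ large and $\varepsilon_1$ small, Lemma 10 therefore applies to $\lambda$. It gives

$$\lambda^T\phi\le2\gamma n=\beta n/32,\qquad\|(Q\lambda)_F\|_1\ge\beta n-\sqrt{\varepsilon_1n}\,\|Q\|\ge\beta n/2.$$

The left-hand side of (14) is then nonpositive, a contradiction. □

For a set $J$ of indices and $\sigma\in\{0,1\}^J$, let $P(J,\sigma)$ be the face of $P_0$ on which $y^0=0$ and the equations $E_i^{\sigma_i}$ hold for all $i\in J$.

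**Proposition 12** *There is a constant $\varepsilon_0>0$ such that the following holds with high probability. For all $|J|\le\varepsilon_0n$, all $\sigma\in\{0,1\}^J$ and all $1\le k\le\varepsilon_0n$, the set $P(J,\sigma)^{(k)}$ contains a point at which (1) is at least $n^2/(C\sqrt k)$.*

*Proof* Take $\gamma$, $\varepsilon_1$ and $C_1$ from Lemma 11, and put

$$h_0=C_1\sqrt n,\qquad h=\gamma_1n/\sqrt k.$$

Choose the constant $\gamma_1\le\gamma/8$ so small that $7h\le\bar y_i^1$ and $7h\le\bar z_i$ for all $i$, which Lemma 6 allows. Then choose $\varepsilon_0\le\min(\varepsilon_1,1)/2$ so small that $h\ge2h_0$ and $\|Q\|\sqrt{\varepsilon_0n}\le\gamma n/2$.

We first construct the point. Let $x^0$ equal $\sigma$ on $J$ and $1/2$ elsewhere. Apply Lemma 11 with $T=J$ and

$$\phi=Qx^0+c=\tfrac12Qe+\big(c+Q(x^0-\tfrac12e)\big).$$

This gives $\hat x=x^0+u$, which equals $\sigma$ on $J$ and has all other coordinates in $[7/16,9/16]$. Its gradient $\hat v=Q\hat x+c$ satisfies $\hat v_J=0$ and $\|\hat v\|_\infty\le h_0$. Complete $\hat x$ to a point $\hat p$ by setting $\hat y^0=0$ and

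$$(\hat\delta_i,\hat y_i^1,\hat z_i)=\begin{cases}(\sigma_i,\,0,\,0)&i\in J,\\(1,\ h+\hat v_i/2,\ h-\hat v_i/2)&i\notin J.\end{cases}$$

The value of (1) at $\hat p$ is at least $3nh/16-2bn\ge n^2/(C\sqrt k)$.

It remains to show that, for each $|I|\le k$, the point $\hat p$ is an average of points of $P(J,\sigma)$ that have $\delta=\hat\delta$ and satisfy (4) on $I$. Our points will also satisfy (4) on $J$, so we may assume that $I\cap J=\emptyset$.

Draw $s\in\{0,1\}^I$ with $\Pr(s_i=1)=\hat x_i$. For $i\in I$, define the target gradient

$$t_i(s)=\begin{cases}\hat y_i^1/\hat x_i&s_i=1,\\-\hat z_i/(1-\hat x_i)&s_i=0.\end{cases}$$

Then $\mathbb Et_i(s)=\hat v_i$ and $|t_i(s)|\le3h$. Let $d(s)$ and $d'(s)$ equal $s-\hat x_I$ and $t(s)-\hat v_I$ on $I$, respectively, and let both vanish elsewhere. They have mean zero, and

$$\|Qd(s)-d'(s)\|\le\|Q\|\sqrt k+4h\sqrt k\le\gamma n.$$

Apply Lemma 11 with $T=I\cup J$ and $\phi=Qd(s)-d'(s)$ to obtain $u(s)$. Averaging its conclusions shows that $Q\,\mathbb Eu$ vanishes on $T$ and has entries of size at most $h_0$. Now set

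$$x(s)=\hat x+d(s)+u(s)-\mathbb Eu,\qquad v(s)=Qx(s)+c.$$

Keep $\delta=\hat\delta$ and $y^0=0$, and define the other multipliers as follows.

- For $i\in J$, we have $x_i(s)=\sigma_i$ and $v_i(s)=0$. Take $y_i^1=z_i=0$.
- For $i\in I$, we have $x_i(s)=s_i$ and $v_i(s)=t_i(s)$. Take $y_i^1=t_i(s)^+$ and $z_i=t_i(s)^-$.
- For $i\notin T$, we have $x_i(s)\in[5/16,11/16]$ and $|v_i(s)|\le3h_0\le2h$. Take $y_i^1=h+v_i(s)/2$ and $z_i=h-v_i(s)/2$, which lie in $[0,2h]$.

These points satisfy (2), and the choice of $\gamma_1$ gives (3). They lie in $P(J,\sigma)$ and satisfy (4) on $T$. Their mean is $\hat p$. □

*Proof of Theorem 5* For $k\le\varepsilon_0n$, the lower bound in (a) follows from Proposition 12 with $J=\emptyset$. For larger $k$, it follows from $\mathrm{OPT}\ge n^{3/2}/C$.

For the upper bound, note that (2) and (4) imply $y_i^1\le|(Qx+c)_i|$. Hence, for $|I|\le k$, the inequality

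$$\sum_{i\in I}y_i^1\le\sqrt k\max_{x\in[0,1]^n}\|Qx+c\|\le Cn\sqrt k$$

is valid for $P_0^{(k)}$. Sum it over a partition of the indices into $\lceil n/k\rceil$ sets. The other terms of (1) are $O(n)$.

For (b), choose $\varepsilon\le\varepsilon_0$ so small that the value in Proposition 12 exceeds $A\cdot\mathrm{OPT}$ whenever $k\le\varepsilon n$. This is possible by Lemma 6. Route each $\sigma\in\{0,1\}^n$ down the tree by following, at every disjunction on an index $i$, a term contained in $E_i^{\sigma_i}$.

Consider a leaf $P$ reached by some $\sigma$. Let $J$ be the set of indices $i$ at which an equation other than $y_i^0=0$ has been imposed. Since $E_i^0$ and $E_i^1$ share only that equation, all vectors reaching $P$ agree on $J$. Moreover, $P\supseteq P(J,\sigma_J)$, so Proposition 12 forces $|J|>\varepsilon_0n$. Each leaf therefore receives at most $2^{n-\varepsilon n}$ of the $2^n$ vectors. □

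Several questions remain. We have not determined the best bases in Theorems 4 and 5, and the results are asymptotic, so they make no prediction at the sizes tested in Ref. [15]. Theorem 5 treats cuts derived from the linear relaxation of a node, and it does not cover repeated rounds in which cuts are derived from earlier cuts. Finally, Theorems 1 and 2 leave open how large a linear formulation fixed in advance must be before $2^{O(n)}$ leaves suffice.
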